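# Gadgets, MAX CUT, and Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that gadget reductions give asymptotically tight hardness for weighted MAX CUT when the optimum is close to 1/2, and do so in almost linear size. For every sufficiently small fixed ε > 0, we reduce 3SAT formulas of size $N$ to graphs of size $N^{1+o(1)}$ whose maximum cut is either at least $\frac12+\varepsilon$ or at most $\frac12+s(\varepsilon)$, where $s(\varepsilon)\sim\varepsilon/(2\ln(1/\varepsilon))$ as ε → 0. Semidefinite programming achieves this bound, including the leading constant. Hence no algorithm running in time $2^{n^{1-\Omega(1)}}$ improves that constant, unless 3SAT can also be solved in such time.

The same gadget, with a new rounding argument, determines the sum-of-squares hierarchy's performance on this problem at every degree, up to a constant factor. On $n$ vertices, the worst integrality ratio of degree $d\le n$ for the gain over 1/2 is $\Theta(\log(2n/d))$.

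A second gadget improves the factor 16/17 for MAX CUT to 25/27, both for almost-linear reductions and for sum-of-squares of linear degree.

## 1 Introduction

If four signs have product −1, their sum is ±2. Four independent random signs have a sum of the same variance, but it is sometimes 0 and sometimes ±4. A gadget can detect the difference by introducing a Boolean variable and asking it to equal half the sum. With more signs the contrast grows: parity checks can force $K$ signs to sum to $\pm\sqrt K$, whereas the sum of independent signs is nearly Gaussian.

Trevisan, Sorkin, Sudan and Williamson [24] found optimal gadgets from a single parity check to MAX CUT. With Håstad's theorem [13], these give hardness of approximation within any factor above 16/17. Optimal NP-hardness came by a different route. Under the Unique Games Conjecture, the Goemans–Williamson ratio .878… [11] is best possible [15], and the whole approximation curve is known [17, 21]. Recent preprints prove that conjecture and also prove the .878… bound directly [22].

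Gadgets retain one advantage: they enlarge an instance by only a constant factor. Starting from the PCP of Moshkovitz and Raz [20], they give evidence against algorithms running in time $2^{n^{0.99}}$. A reduction from nearly satisfiable unique games cannot do so, because Arora, Barak and Steurer [2] solve those games faster. This leaves open whether semidefinite programming remains optimal for MAX CUT when subexponential time is allowed. We answer the question at one end of the approximation curve.

Write $\mathrm{mc}(G)$ for the largest fraction of the edge weight of $G$ in a cut. Call a pair $(c,s)$ **almost-linearly hard** if there is a deterministic polynomial-time reduction from 3SAT formulas of size $N$ to weighted graphs with $N^{1+o(1)}$ vertices and edges, taking satisfiable formulas to $\mathrm{mc}\ge c$ and unsatisfiable ones to $\mathrm{mc}\le s$.

**Theorem 1.1** There is a function $s(\varepsilon)=(1+o(1))\dfrac{\varepsilon}{2\ln(1/\varepsilon)}$, as ε → 0, such that $(\frac12+\varepsilon,\frac12+s(\varepsilon))$ is almost-linearly hard for every sufficiently small fixed ε > 0.

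A polynomial-time algorithm matches this up to the factor $1+o(1)$ [8, 21]; see Proposition 5.2.

**Theorem 1.2** For every ξ > 0, the pair $(\frac34-\xi,\frac{25}{36}+\xi)$ is almost-linearly hard. In particular, this holds for approximating MAX CUT within any fixed factor above 25/27.

Assume that for no α < 1 can 3SAT be solved in time $2^{O(N^\alpha)}$. This is weaker than the Exponential Time Hypothesis; see [6] for its current role. Under this assumption, neither gap problem can be solved in time $2^{O(n^\alpha)}$ for any α < 1.

Our results for sum-of-squares are unconditional and allow ε to shrink with $n$. Let $\mathrm{sos}_d(G)$ be the value of the relaxation of even degree $d$.

**Theorem 1.3**

1. There is a constant $C$ such that, for all sufficiently small ε and all $n\ge\varepsilon^{-C}$, some weighted $n$-vertex graph has $\mathrm{mc}\le\frac12+s(\varepsilon)$ and $\mathrm{sos}_d\ge\frac12+\varepsilon$ for all $d\le\varepsilon^Cn$.
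2. For every ξ > 0 there is $c>0$ such that, for all large $n$, some weighted $n$-vertex graph has $\mathrm{mc}\le\frac{25}{36}+\xi$ and $\mathrm{sos}_d\ge\frac34$ for all $d\le cn$.
3. For $2\le d\le n$, the supremum over weighted $n$-vertex graphs of $(\mathrm{sos}_d-\frac12)/(\mathrm{mc}-\frac12)$ is $\Theta(\log(2n/d))$.

We do not reach the ratio .878… in almost linear size. Whether that is possible remains open.

The main obstacle to Theorem 1.1 is the source problem. We need many proof bits whose sum has fixed magnitude in an honest proof, but behaves like a sum of independent terms in a false one. Chan's theorem [7] supplies such bits by taking a product of many instances, which is too large for us. Instead we encode a random walk that stops at a barrier, placing each step on its own layer of the proof. We show that a false proof cannot coordinate the signs of different steps, so it cannot make the walk stop.

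**Related work.** To our knowledge, 16/17 was the best factor known for MAX CUT under almost-linear reductions and at linear degree [23, 25]. Larger parity gadgets for the related problem MAX 2LIN are studied in [14, 18].

For the gain over 1/2, and the closely related problem of maximizing a Boolean quadratic form, the basic semidefinite program has integrality ratio $\Theta(\log n)$ [1, 8, 17]. Superconstant hardness for quadratic forms was proved in [3] and raised to $(\log n)^{1-o(1)}$ in [19], by quasi-polynomial reductions.

We borrow several ideas. The role of Gaussian tails comes from [1, 17], and real linear constraints were used to obtain hardness without unique games in [5, 16]. Our layered test combines Håstad's test [13], layered games [3, 10], and labels on balls as in [9]. The rounding uses conditioning as in [4], and the pseudo-expectations are those of Grigoriev and Schoenebeck [12, 23].

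**Organization of this paper.** Section 2 fixes notation and Section 3 analyzes the two gadgets. Section 4 proves Theorems 1.1 and 1.2. Section 5 gives the rounding results, and Section 6 completes the proof of Theorem 1.3.

## 2 Definitions

**Definition 2.1** A **weighted graph** is a probability distribution on pairs of vertices. For $x\in[-1,1]^V$, its **gain** is $\mathrm{gain}(x)=-\mathbb E_{uv}[x_ux_v]$.

A Boolean assignment cuts weight $\frac12+\frac12\mathrm{gain}(x)$. The graphs in our theorems have no loops. Our gadgets do have loops, which the following lemma removes.

**Lemma 2.2** Given a weighted graph $G$ and an integer $M\ge2$, one can construct a loopless graph $G'$ on $V\times[M]$ such that every Boolean assignment of $G$ lifts to one of equal gain, and every assignment of $G'$ has gain at most $\max_{x\in[-1,1]^V}\mathrm{gain}_G(x)+2/M$.

**Proof:** Choose an edge $uv$ and uniform $i\ne j$, and join $(u,i)$ to $(v,j)$. Lift assignments by copying. Conversely, average an assignment over the copies of each vertex. The gain of the average corresponds to independent $i,j$, which coincide with probability $1/M$. □

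**Definition 2.3** A set of **literals** is a set with a fixed-point-free involution $v\mapsto\bar v$. An assignment is **odd** if $x_{\bar v}=-x_v$. The **odd part** of $x$ is $o(v)=(x_v-x_{\bar v})/2$.

A literal and its negation will be separate vertices, and we never assume that a cut is odd.

**Definition 2.4** A **pseudo-expectation** of even degree $d$ is a linear functional $\tilde{\mathbb E}$ on functions $\{\pm1\}^n\to\mathbb R$ of degree at most $d$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le d/2$. The value $\mathrm{sos}_d(G)$ is the maximum of $\frac12+\frac12\tilde{\mathbb E}[\mathrm{gain}]$.

A **projection game** is a bipartite multigraph $(U,W,E)$ with alphabets $\Sigma_U,\Sigma_W$ and a map $\pi_e:\Sigma_U\to\Sigma_W$ on each edge. Its **value** is the largest fraction of edges $e=uw$ on which a labeling $A$ satisfies $\pi_e(A(u))=A(w)$.

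**Theorem 2.5** [20] For every fixed δ > 0, 3SAT on formulas of size $N$ reduces in polynomial time to distinguishing projection games of value 1 from those of value at most δ. The games have size $N^{1+o(1)}$ and constant alphabets.

We may take the games to be biregular with constant degrees, by the usual expander replacement. Replace each vertex of degree $D$ on one side by $D$ copies. Join its old edges to its copies by a $k$-regular bipartite expander, with one new constraint for each expander edge. Value 1 is preserved. By the mixing lemma, the value increases by at most the alphabet size times the normalized second singular value, which is arbitrarily small for a large constant $k$. Doing this on both sides gives degrees $k$ and $k^2$.

We use standard Fourier notation: $\chi_S(y)=\prod_{a\in S}y(a)$, $\ \mathrm{Inf}_a(f)=\sum_{S\ni a}\hat f(S)^2$, and $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$.

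## 3 The Basic Gadgets

### 3.1 The sum gadget

**Definition 3.1** Fix integers $K\ge B\ge1$ and $0<\theta<1$. The **sum gadget** on literals $Y_1,\dots,Y_K$ has two auxiliary literals $z,\bar z$. Let $\mu$ give mass $1/(K+B)$ to each $Y_i$ and mass $\kappa=B/(K+B)$ to $\bar z$. Let $\bar\mu$ be its image under negation. With probability θ the edge is $z\bar z$. Otherwise choose one of $\mu,\bar\mu$ uniformly, and draw both endpoints independently from it.

Put $\eta=\theta/((1-\theta)\kappa^2)$ and
$$\Psi(Z)=\max_{|\zeta|\le1}\left(\zeta^2-\frac{(Z-\zeta)^2}{\eta}\right).$$

**Lemma 3.2** Let $x$ take values in $[-1,1]$, let $o$ be its odd part, and let $Z=\frac1B\sum_io(Y_i)$. Then the gain of the gadget is at most $\theta\Psi(Z)$. If $x$ is odd and Boolean and $x_z=Z$, the gain is θ.

**Proof:** The gain is
$$-\theta x_zx_{\bar z}-\tfrac{1-\theta}2\left[(\mathbb E_\mu x)^2+(\mathbb E_{\bar\mu}x)^2\right]\le\theta\,o(z)^2-(1-\theta)(\mathbb E_\mu o)^2,$$
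with equality for odd $x$. Now substitute $\mathbb E_\mu o=\kappa(Z-o(z))$. □

A sum of small independent terms scores poorly. If its variance is small it earns little, and otherwise it pays for leaving $[-1,1]$.

**Lemma 3.3** Let η be sufficiently small and put $T=\sqrt{2\ln(1/\eta)}-7$. Let $Z=\sum_t\sigma_td_t$, where the $\sigma_t$ are independent uniform signs and $|d_t|\le2/T^3$. Then
$$\mathbb E\,\Psi(Z)\le\frac1{(1-\eta)T^2}.$$

**Proof:** Let $v^2=\sum d_t^2$. Maximizing over all real ζ gives $\Psi(Z)\le Z^2/(1-\eta)$, which settles the case $v\le1/T$.

Suppose $v>1/T$. Since $\Psi(Z)\le1-(|Z|-1)_+^2/\eta$, it suffices to show that $\mathbb E(|Z|-1)_+^2\ge\eta$. Put $a_t=d_t/v$ and $X=\sum\sigma_ta_t$. Then $\sum a_t^2=1$ and $|a_t|\le2/T^2$.

Let $\lambda=T+4$, and reweight the distribution by $e^{\lambda X}/\mathbb Ee^{\lambda X}$. The signs remain independent. For large $T$, the reweighted $X$ has variance at most 1 and mean $\sum a_t\tanh(\lambda a_t)\in[\lambda-1,\lambda]$. It therefore lies in $[\lambda-3,\lambda+2]$ with reweighted probability at least 3/4.

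The inequality $\ln\cosh u\ge u^2/2-u^4/12$ gives $\ln\mathbb Ee^{\lambda X}\ge\lambda^2/2-1$. Undoing the reweighting,
$$\Pr[X\ge T+1]\ge\tfrac34e^{\lambda^2/2-1-\lambda(\lambda+2)}\ge e^{-(T+6)^2/2}.$$
On this event $Z\ge1+1/T$. Hence
$$\mathbb E(|Z|-1)_+^2\ge T^{-2}e^{-(T+6)^2/2}\ge e^{-(T+7)^2/2}=\eta.\qquad□$$

**Corollary 3.4** Let $\Lambda=\ln(1/\varepsilon)$, let $\Lambda^2\le B\le K\le\Lambda^9$, and let θ be a rational in $[2\varepsilon+\varepsilon^2,\,2\varepsilon+2\varepsilon^2]$. If $Z=\sum\sigma_td_t$ with $|d_t|\le2/B$, then $\theta\,\mathbb E\Psi(Z)\le(1+o(1))\,\varepsilon/\Lambda$, uniformly as ε → 0.

**Proof:** We have $\varepsilon\le\eta\le\varepsilon\Lambda^{O(1)}$. Thus $T^2=(2-o(1))\Lambda$, and $T^3\le B$ for small ε. □

### 3.2 The pair gadget

A **pair system** is a finite probability space $\mathcal A$ with a measure-preserving involution $A\mapsto\bar A$. Each $A$ carries two literals $A_1,A_2$, and $\bar A$ carries their negations.

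**Definition 3.5** The **pair gadget** on systems $\mathcal A,\mathcal B$ has an auxiliary vertex for each $(A,B)\in\mathcal A\times\mathcal B$. The distribution $\mu_A$ picks $A_1$ and $A_2$ with probability 1/6 each, and otherwise picks $(A,B)$ with $B\sim\mathcal B$. Define $\mu_B$ symmetrically. To draw an edge, choose one of the two systems uniformly, draw $H$ from it, and draw the endpoints independently from $\mu_H$ and $\mu_{\bar H}$.

Its analysis rests on one inequality. For a function $p(A,B)$, write $p_A=\mathbb E[p\mid A]$ and $p_B=\mathbb E[p\mid B]$.

**Lemma 3.6** Let $A,B$ be independent. Let $a(A)$, $b(B)$ and $p(A,B)$ take values in $[0,1]$, with $\mathbb Ea,\mathbb Eb\le\frac12$. Then
$$\mathbb E(a+2p_A)^2+\mathbb E(b+2-2p_B)^2\le7.$$

**Proof:** Increase $a$ and $b$ until their means are 1/2. Then refine the two spaces and replace $a,b$ by 0/1 variables with those conditional means. Neither step decreases the left side.

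Put $\sigma=2a-1$, $\tau=2b-1$ and $w=2p-1$. The left side becomes
$$5+\mathbb E[w(\sigma-\tau)]+\mathbb Ew_A^2+\mathbb Ew_B^2.$$
The unit vector στ is orthogonal to all functions of $A$ alone or $B$ alone. Bessel's inequality and $|w|\le1$ give
$$\begin{aligned}\mathbb Ew_A^2+\mathbb Ew_B^2&\le1+(\mathbb Ew)^2-(\mathbb E[w\sigma\tau])^2\\&=1+\mathbb E[w(1+\sigma\tau)]\;\mathbb E[w(1-\sigma\tau)]\\&\le1+|\mathbb E[w(1-\sigma\tau)]|.\end{aligned}$$
Let $w_+$ and $w_-$ be the means of $w$ given $(\sigma,\tau)=(1,-1)$ and $(-1,1)$. The left side is then at most $6+\frac12(w_+-w_-)+\frac12|w_++w_-|\le7$. □

**Lemma 3.7**

1. Suppose an odd Boolean assignment to the literals gives the two literals of a pair equal values with probability at least $1-\nu$, in one of the two systems. Then it extends to the gadget with gain at least $(1-\nu)/2$.
2. Every assignment with values in $[-1,1]$ has gain at most $\frac7{18}+\beta$, where $\beta=|\mathbb E\,o(A_1)o(A_2)|+|\mathbb E\,o(B_1)o(B_2)|$.

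**Proof:** Let $m(H)$ be the mean of $x$ under $\mu_H$. The gain is $-\mathbb E[m(H)m(\bar H)]$.

For part 1, say the system is $\mathcal A$, and give $(A,B)$ the value of $A_1$. Then $m(\bar H)=-m(H)$ in both systems, and $|m(A)|=1$ whenever the literals of $A$ agree.

For part 2, the gain is at most $\mathbb E[((m(H)-m(\bar H))/2)^2]$. Define
$$u=\tfrac14(x_{A,B}+x_{A,\bar B}-x_{\bar A,B}-x_{\bar A,\bar B}),\qquad v=\tfrac14(x_{A,B}-x_{A,\bar B}+x_{\bar A,B}-x_{\bar A,\bar B}).$$
Since $|u\pm v|\le1$, we have $|u|+|v|\le1$. Also
$$\tfrac12(m(A)-m(\bar A))=\tfrac16(o(A_1)+o(A_2))+\tfrac23u_A,$$
and likewise for $B$ with $v_B$. Put $p=|u|$, $a=\frac12|o(A_1)+o(A_2)|$ and $b=\frac12|o(B_1)+o(B_2)|$. The gain is at most 1/18 times the expression in Lemma 3.6.

On $[-1,1]$ we have $|r+s|\le1+rs$, so $\mathbb Ea,\mathbb Eb\le(1+\beta)/2$. Dividing $a$ and $b$ by $1+\beta$ changes each square by at most 6β. The gain is therefore at most $(7+12\beta)/18$. □

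## 4 Improved Negative Results

### 4.1 A layered test

Fix a biregular projection game of constant degree and a number $L$ of layers. For $w\in W$, let $R_t(w)$ be the set of labelings of the ball of radius $2t-2$ around $w$ that satisfy every constraint inside the ball. If one of these sets is empty, the game is unsatisfiable and the reduction outputs a fixed NO instance. So assume all are nonempty.

Take a random walk $w_1,u_1,w_2,\dots,u_{L-1},w_L$ from a uniform $w_1\in W$. For $t<s$, the layer-$t$ ball around $w_t$ lies inside the layer-$s$ ball around $w_s$. Thus each $a\in R_s(w_s)$ has a restriction $a|_t\in R_t(w_t)$.

**Lemma 4.1** Suppose the game has value at most δ, and let $t<s$. For any independent randomized strategies $A_t(w)\in R_t(w)$ and $A_s(w)\in R_s(w)$,
$$\Pr\big[A_s(w_s)|_t=A_t(w_t)\big]\le\delta.$$

**Proof:** Label $w\in W$ by the value of $A_t(w)$ at $w$. Label $u\in U$ by sampling $w_s$ conditioned on $u_t=u$ and reading $A_s(w_s)$ at $u$. Given $u_t$, the vertex $w_s$ is independent of the edge $w_tu_t$, and that edge is uniform in $E$. It lies in the ball around $w_s$, so $A_s(w_s)$ satisfies it. Hence the expected value of our labeling is at least the agreement probability. □

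The literals of the test are the triples $(t,w,y)$ with $y\in\{\pm1\}^{R_t(w)}$. Negation replaces $y$ by $-y$.

**Definition 4.2** Fix rules $\varphi_t:\{\pm1\}^{2(t-1)}\to\{\pm1\}$ and a rational noise rate $0<\nu<\frac12$. The **layered test** proceeds as follows.

1. Sample the walk and independent uniform tables $g_t\in\{\pm1\}^{R_t(w_t)}$.
2. For $t=1,\dots,L$, put $h_t=g_t\alpha_t$, where
$$\alpha_t(a)=\varphi_t\big(g_1(a|_1),h_1(a|_1),\dots,g_{t-1}(a|_{t-1}),h_{t-1}(a|_{t-1})\big).$$
3. Obtain $\tilde g_t,\tilde h_t$ by flipping every entry independently with probability ν. Output the literals $Y_t=(t,w_t,\tilde g_t)$ and $Y'_t=(t,w_t,\tilde h_t)$.

The test has $O(|W|)$ literals and outcomes. If the game has a satisfying labeling, the **honest assignment** evaluates each table at the restriction of that labeling. Before noise, the answers are then $(g_t,h_t)$, where the $g_t$ are independent uniform signs and $h_t$ is $g_t$ times $\varphi_t$ of the earlier answers. Noise changes some answer with probability at most $2L\nu$.

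**Theorem 4.3** Fix $L$, the rules, ν, a continuous function $\Gamma:[-1,1]^{2L}\to\mathbb R$, and ξ > 0. There is δ > 0, independent of the alphabets and degrees, with the following property. If the game has value at most δ, then every odd assignment $o$ with values in $[-1,1]$ satisfies
$$\Big|\mathbb E\,\Gamma\big((o(Y_t),o(Y'_t))_t\big)-\mathbb E\,\Gamma\big((\sigma_to(Y_t),\sigma_to(Y'_t))_t\big)\Big|\le\xi,$$
where the $\sigma_t$ are fresh independent uniform signs.

**Proof:** Approximate Γ uniformly by a polynomial. Averaging over σ deletes exactly those monomials $\prod_to(Y_t)^{i_t}o(Y'_t)^{j_t}$ in which some $i_r+j_r$ is odd. It suffices to show that the expectation of such a monomial tends to zero with δ, uniformly in $o$ and in the game.

Fix the walk, and put $\rho=1-2\nu$. Define
$$f_t=T_\rho[o(t,w_t,\cdot)^{i_t}],\qquad f'_t=T_\rho[o(t,w_t,\cdot)^{j_t}],\qquad F_t=f_t(g_t)f'_t(g_t\alpha_t).$$
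These are bounded by 1, and the monomial has expectation $\mathbb E[F_1\cdots F_L]$. Let $c_t(S)=\hat f_t(S)\hat f'_t(S)$. By Cauchy–Schwarz,
$$\sum_S|c_t(S)|\le1,\qquad\sum_{|S|>k}|c_t(S)|\le\rho^{2k}.$$
One of $f_r,f'_r$ is odd and the other even, so $c_r\equiv0$.

Let $J_t$ be the set of labels with influence at least τ on $f_t$ or $f'_t$. Each function has total influence at most $\max_jj\rho^{2j}\le1/\nu$, so $|J_t|\le2/(\nu\tau)$. Both $c_t$ and $J_t$ depend on the walk only through $w_t$.

We eliminate the layers from the top. Define
$$Q_t=\sum_{\substack{S_{t+1},\dots,S_L\\|S_s|\le k}}\ \prod_{s>t}c_s(S_s)\cdot\mathbb E\Big[F_1\cdots F_t\prod_{s>t}\chi_{S_s}(\alpha_s)\Big].$$
Then $Q_L$ is the expectation we want, and $Q_{r-1}=0$.

Consider one term of $Q_t$, and let $P=\{a|_t:a\in S_s,\ s>t\}$, so that $|P|\le kL$. The product of characters depends on $g_t$ only through its entries in $P$. The quantities $F_1,\dots,F_{t-1}$ and $\alpha_t$ do not depend on $g_t$.

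Let $g^*$ be $g_t$ with the entries in $P$ resampled, and replace $F_t$ by $f_t(g^*)f'_t(g^*\alpha_t)$. For any $f$,
$$\mathbb E(f(g_t)-f(g^*))^2\le2\sum_{a\in P}\mathrm{Inf}_a(f).$$
So the replacement changes the expectation by at most $2\sqrt{2kL\tau}$ if $P\cap J_t=\emptyset$, and by at most 2 otherwise.

The table $g^*$ is independent of $\alpha_t$ and all the other factors. Averaging over it turns the new factor into $\sum_Sc_t(S)\chi_S(\alpha_t)$. Dropping the sets larger than $k$ produces $Q_{t-1}$. Therefore
$$|Q_t-Q_{t-1}|\le\rho^{2k}+2\sqrt{2kL\tau}+2\sum_{s>t}\sum_{|S|\le k}|c_s(S)|\,\mathbf 1[S|_t\cap J_t\ne\emptyset].$$

Now average over the walk. Let layer $s$ choose $S$ with probability $|c_s(S)|$ and then a uniform element of $S$. Let layer $t$ choose a uniform element of $J_t$. Any undefined choice is made arbitrarily. By Lemma 4.1, the inner sum over $S$ has expectation at most $2k\delta/(\nu\tau)$. Thus
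$$\mathbb E|Q_L|\le L\left(\rho^{2k}+2\sqrt{2kL\tau}+\frac{4kL\delta}{\nu\tau}\right).$$
Choose $k$ large, then τ small, then δ small. □

### 4.2 MAX CUT near one half

**Proof of Theorem 1.1:** Put $\Lambda=\ln(1/\varepsilon)$, $b=\lceil\Lambda^2\rceil$ and $L=b^4$, and take $\nu\le\varepsilon^{10}/L$. Let $\varphi_t$ equal $+1$ if the sum of its arguments has absolute value less than $2b$, and $-1$ otherwise.

For each outcome of the layered test, place a sum gadget on its $K=2L$ literals, weighted by the probability of the outcome. Use $B=2b$, and θ as in Corollary 3.4. Each gadget has its own auxiliary vertices. Remove loops by Lemma 2.2 with $M=\lceil\varepsilon^{-2}\rceil$. The graph has size linear in that of the game.

*Completeness.* Before noise, the partial sums $\frac12\sum_{s\le t}(g_s+h_s)$ of the honest answers form a simple random walk stopped at $\pm b$. From any starting point the expected stopping time is at most $b^2$. By Markov's inequality on blocks of $2b^2$ steps, the walk is unstopped at time $L$ with probability at most $2^{-\lfloor b^2/2\rfloor}\le\varepsilon^{10}$.

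Hence $Z=\pm1$ except with probability $3\varepsilon^{10}$. By Lemma 3.2 the gain is at least $\theta-6\varepsilon^{10}\ge2\varepsilon$.

*Soundness.* Apply Theorem 4.3 to $\Gamma(y)=\Psi(\sum_iy_i/B)$ with $\xi=\Lambda^{-2}$, and use the resulting δ in Theorem 2.5. By Lemma 3.2, any assignment has gain at most
$$\theta\,\mathbb E\,\Psi\Big(\sum_t\sigma_td_t\Big)+\theta\xi,\qquad d_t=\frac{o(Y_t)+o(Y'_t)}B.$$
Condition on the $d_t$ and apply Corollary 3.4. Including the error $2/M$, the gain is at most $(1+o(1))\varepsilon/\Lambda$. The cut exceeds 1/2 by half of this. □

### 4.3 The factor 25/27

**Proof of Theorem 1.2:** Take a game from Theorem 2.5. The literals are $(u,y)$ with $u\in U$ and $y\in\{\pm1\}^{\Sigma_U}$.

For $w\in W$ and $\ell\in\{\pm1\}^{\Sigma_W}$, define a pair system $\mathcal A_{w,\ell}$ as in Håstad's test. Choose an edge $e=uw$ and a uniform $y$. Let $y'$ be $y\cdot(\ell\circ\pi_e)$ with each entry flipped with probability ν. The pair is $(u,y),(u,y')$. For uniform $w$ and $\ell$, place a pair gadget on $\mathcal A_{w,\ell}$ and $\mathcal A_{w,-\ell}$. The total size is linear because the degrees are constant.

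*Completeness.* Evaluate each table at a satisfying labeling. One of $\ell,-\ell$ is $+1$ at the label of $w$, and in that system the two answers agree with probability $1-\nu$. Lemma 3.7 gives gain at least $(1-\nu)/2$.

*Soundness.* Write $o_u=o(u,\cdot)$ and $\rho=1-2\nu$. The correlation in $\mathcal A_{w,\ell}$ is
$$\beta(w,\ell)=\mathbb E_{e=uw}\sum_S\hat o_u(S)^2\rho^{|S|}\chi_S(\ell\circ\pi_e).$$
Only sets of odd size contribute. For two such sets, $\mathbb E_\ell[\chi_S(\ell\circ\pi_e)\chi_{S'}(\ell\circ\pi_{e'})]$ vanishes unless $\pi_e(S)$ meets $\pi_{e'}(S')$. Since $\rho^{|S|}\le1/(\nu|S|)$,
$$\nu^2\,\mathbb E\,\beta(w,\ell)^2\le\mathbb E_{w,\,e=uw,\,e'=u'w}\sum_{S,S'}\frac{\hat o_u(S)^2\,\hat o_{u'}(S')^2}{|S||S'|}\mathbf 1[\pi_e(S)\cap\pi_{e'}(S')\ne\emptyset].$$

The right side is at most δ. To see this, label $u$ by a uniform element of a set drawn with probability $\hat o_u(S)^2$. Label $w$ by projecting an independent such choice along a random edge. The expected value of this labeling is at least the right side.

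By Lemma 3.7, the gain is at most $\frac7{18}+2\sqrt\delta/\nu$. Choose ν small, then δ small, and remove loops with $M$ large. Gains $\frac12$ and $\frac7{18}$ correspond to cuts $\frac34$ and $\frac{25}{36}$. □

## 5 Matching Positive Results

Both results of this section use truncated Gaussians, following Charikar and Wirth [8]. We need an error bound that is quadratic in the covariance.

**Lemma 5.1** Let $C$ be positive semidefinite with diagonal entries at most 1. Let $T\ge2$ and $c=\Pr[|N(0,1)|\le T]$. There is a random $x\in[-1,1]^n$ with
$$(T/c)^2\,\mathbb E[x_ix_j]=C_{ij}+D_{ij},\qquad|D_{ij}|\le2e^{-T^2/2}C_{ij}^2.$$

**Proof:** Draw $g\sim N(0,C)$, and let $g'_i$ be $g_i$ clipped to $[-T,T]$. Coordinates with $C_{ii}=0$ are identically zero and can be ignored. The Hermite expansion gives $g'_i=c_ig_i+r_i$, where $c_i=\Pr[|g_i|\le T]\ge c$ and $r_i$ has only terms of degree at least 3. Moreover,
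$$\mathbb Er_i^2\le\mathbb E(g'_i-g_i)^2\le C_{ii}e^{-T^2/(2C_{ii})}\le C_{ii}^2e^{-T^2/2}.$$
Hermite terms of degree $k$ correlate as the $k$th power of the correlation. Hence
$$|\mathbb E[r_ir_j]|\le\frac{C_{ij}^2}{C_{ii}C_{jj}}\|r_i\|_2\|r_j\|_2\le e^{-T^2/2}C_{ij}^2.$$
Take $x_i=cg'_i/(c_iT)$, and note that $c^{-2}\le2$. □

**Proposition 5.2** [8, 21] If $\mathrm{mc}(G)\ge\frac12+\varepsilon$, a randomized polynomial-time algorithm finds a cut of expected weight at least $\frac12+(1-o(1))\varepsilon/(2\ln(1/\varepsilon))$.

**Proof:** Apply Lemma 5.1 to a nearly optimal semidefinite solution, with $T^2=2\ln(1/\varepsilon)+2\ln\ln(1/\varepsilon)$. The errors $D_{ij}$ are $o(\varepsilon)$, so the expected gain is at least $(2-o(1))\varepsilon/T^2$. Round the coordinates independently. □

**Theorem 5.3** For every loopless weighted graph on $n$ vertices and every even $2\le d\le n$,
$$\mathrm{sos}_d-\tfrac12\le O(\log(2n/d))\cdot(\mathrm{mc}-\tfrac12).$$

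**Proof:** Let OPT be the largest gain, which is the same over $\{\pm1\}^n$ and $[-1,1]^n$. Start from a degree-$d$ pseudo-expectation of gain γ > 0, and put $r=16n/d$. For the current pseudo-expectation, let $m$ be its mean vector and $C$ its covariance matrix. Define
$$\Phi=\frac{2\,\tilde{\mathbb E}[\mathrm{gain}]}\gamma-\frac{\mathrm{tr}\,C}n.$$
Initially $\Phi\ge1$.

While some row has $\sum_jC_{ij}^2>r\Phi^2$, condition on $x_i$, choosing the value that gives the larger Φ. On average, conditioning preserves the gain and decreases the trace by $\sum_jC_{ij}^2/C_{ii}$. So Φ increases by at least $r\Phi^2/n$.

A step can occur only if $r\Phi^2<n$. The number of steps that begin with $\Phi\in[2^k,2^{k+1})$ is therefore at most $2n/(r2^k)$. In total there are at most $4n/r=d/4$ steps. Each costs degree 2, and none occurs when $d\le16$, so the degree never runs out.

When the process stops, apply Lemma 5.1 with $T^2=2\ln(2r\Phi^2)$. Every row of $|D|$ then has sum at most 1, so $|D|$ is a fractional matching. A greedy matching has at least half its weight. Giving each matched pair opposite random signs, and the other vertices independent signs, achieves expected gain equal to the weight of the matching. Hence $\mathbb E_{uv}|D_{uv}|\le2\,\mathrm{OPT}$, and
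$$\frac{\gamma\Phi}2\le\tilde{\mathbb E}[\mathrm{gain}]=\mathrm{gain}(m)-\mathbb E_{uv}C_{uv}\le(1+2T^2+2)\,\mathrm{OPT}.$$
Since $\Phi\ge1$, we have $T^2/\Phi=O(\log r)$. □

## 6 Lower Bounds for Sum-of-Squares

Here the source of our gadgets is a random system of parity checks. We include the argument of [12, 23] in order to track its dependence on the arity.

Call $P\subseteq\{\pm1\}^K$ **admissible** if it is the solution set of a consistent system of parity equations, and every nontrivial parity equation valid on $P$ involves at least four coordinates.

**Lemma 6.1** Let $P$ be admissible, let $0<\xi<1\le R$, and let $\Gamma:[-1,1]^K\to[-R,R]$ be $R$-Lipschitz in the maximum norm. Put
$$\Delta=\lceil(10R/\xi)^3\rceil,\qquad s_0=N/(100\Delta K^3)^4,\qquad d_0=2\lfloor s_0/4\rfloor,$$
and assume $s_0\ge8K$. There is a list of $\Delta N$ tuples of $K$ literals, over $N$ variables, with two properties.

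1. For every odd assignment with values in $[-1,1]$, the average of Γ over the tuples is at most $2\xi+\max_{a\in[0,1]^K}\mathbb E_\sigma\Gamma(\sigma_1a_1,\dots,\sigma_Ka_K)$, where σ is uniform in $\{\pm1\}^K$.
2. Some pseudo-expectation of degree $d_0$ induces on each tuple a distribution supported on $P$.

**Proof:** Fill every position with an independent uniform literal.

For a fixed odd assignment, the values read are independent and symmetric. By Hoeffding's inequality, the average of Γ exceeds its mean by ξ with probability at most $e^{-500RN/\xi}$. A union bound over a $(\xi/R)$-net of at most $(3R/\xi)^N$ assignments proves property 1 with probability above 1/2.

Among the positions of $s$ given tuples, call one a *repeat* if its variable occurs in an earlier one. Let $s\le s_0$ and $j=\lfloor5s/4\rfloor+1$. The probability that some $s$ tuples contain $j$ repeats is at most
$$\binom{\Delta N}s\binom{Ks}j\Big(\frac{Ks}N\Big)^j\le\Big[e\Delta(eK^2)^{5/4}(s/N)^{1/4}\Big]^s\le10^{-s}.$$
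So we can fix a list with property 1 in which any $s\le s_0$ tuples contain at most $5s/4$ repeats.

A *derivation of length $s$* multiplies together one nontrivial valid equation from each of $s$ distinct tuples. It yields an equation $\chi_S=\pm1$ on the variables. If $s\le s_0$, then
$$|S|\ge4s-2(5s/4)=3s/2.$$
Call $S$ *derivable* if $|S|\le d_0$ and it has a derivation of length at most $s_0$. That length is then at most $s_0/3$.

The product of two such derivations has length at most $s_0$. If they derive the same set, their product derives ∅ and so has length zero. Thus each derivable set has a unique sign, and these signs are multiplicative.

Let $\tilde{\mathbb E}\chi_S$ be this sign for derivable $S$, and zero otherwise. On sets of size at most $d_0/2$, derivability of the symmetric difference is an equivalence relation. The moment matrix is block diagonal, and each block is the outer product of a sign vector with itself. It is therefore positive semidefinite. Since $d_0\ge2K$, the functional restricts to a true distribution on each tuple, and that distribution satisfies all the equations of $P$. □

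Now place a gadget on each tuple and remove loops. Set each auxiliary vertex as in the completeness statement for its gadget, and arbitrarily when the tuple is not in $P$. Every vertex is then a Boolean function of at most $K$ variables. Substitution gives a pseudo-expectation on the graph of every even degree up to $d_0/K$. Its gain is at least the gain that the gadget guarantees on $P$.

**Proof of Theorem 1.3:** For part 1, put $\Lambda=\ln(1/\varepsilon)$, choose $B=2^m\in[\Lambda^2,2\Lambda^2)$, and let $K=B^2$. Let $P$ consist of the truth tables of
$$(-1)^{x_1x_2+\cdots+x_{2m-1}x_{2m}+\ell(x)},$$
with ℓ ranging over the affine functions on $\mathbb F_2^{2m}$. The values of a random affine function are 3-wise independent, so $P$ is admissible. Each member of $P$ has sum $\pm B$, because the sum factors into $m$ terms equal to ±2.

Use the sum gadget with θ as in Corollary 3.4. Apply Lemma 6.1 to $\Gamma(y)=\Psi(\sum y_i/B)$ with $\xi=\Lambda^{-2}$, and take $M=\lceil\varepsilon^{-2}\rceil$. The pseudo-expectation has gain $\theta\ge2\varepsilon$, while every cut has gain at most $(1+o(1))\varepsilon/\Lambda$. We take $s(\varepsilon)$ to be the larger of the bounds obtained here and in Section 4.2.

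The quantities $R,\Delta,K,M$ are all $\varepsilon^{-O(1)}$. Take $N=\lfloor n/(4M\Delta)\rfloor$ and pad with isolated vertices. For a sufficiently large constant $C$, the condition $n\ge\varepsilon^{-C}$ gives $s_0\ge8K$ and $d_0/K\ge\varepsilon^Cn$.

For part 2, let $K=4m$ and group the coordinates into $2m$ pairs. Let $P$ require that the first $m$ pairs have a common product and the last $m$ have the opposite product. Every valid equation is supported on an even number of whole pairs, so $P$ is admissible.

Form two uniform pair systems from these groups and their negations, and use the pair gadget. Its gain on $P$ is at least 1/2. Apply Lemma 6.1 to
$$\Gamma=\Big|\frac1m\sum_{i\le m}y_iy'_i\Big|+\Big|\frac1m\sum_{i>m}y_iy'_i\Big|.$$
Under independent signs this has mean at most $2/\sqrt m$. By Lemma 3.7, every cut has gain at most $\frac7{18}+2/\sqrt m+2\xi+2/M$. All parameters are constants and the three error terms can be made arbitrarily small. The degree is linear in $n$.

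For part 3, the upper bound is Theorem 5.3. When $n/d$ is bounded, the ratio is at least 1. Otherwise apply part 1 with $\varepsilon=(d/n)^{1/C}$. The ratio is then at least $\varepsilon/s(\varepsilon)=\Omega(\log(n/d))$. □
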